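# Discrete Belief Propagation Is Exactly Alternating Information Projection Between Two Fixed Linear Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a factor graph with finite alphabets, belief propagation with the parallel schedule and strictly positive messages is shown to coincide, iteration for iteration, with alternating information projections between two fixed linear families. The families live on an auxiliary finite set whose size is linear in the number of edges when degrees and alphabets are bounded. They depend only on the graph and on the supports of the factors, and the data enter through the starting point. No correction terms, reverse projections or moving sets are needed, so belief propagation is an instance of the unmodified algorithms of Csiszár and Dykstra. The same holds for every map built from affine operations and one layer of log-sum-exp functions. Reversing the arguments of the divergence in just one of the two projections gives an algorithm known to converge. Finally, for separable Bregman divergences with a smooth Legendre generator of positive curvature, alternating projections are proved to converge for all pairs of affine sets, in all dimensions, if and only if the divergence is symmetric.**

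***Index Terms*—alternating projections; belief propagation; Bregman divergence; Dykstra's algorithm; information projections; linear families**

## I. Introduction

Belief propagation [1], [2] computes exact marginals on a factor graph without cycles. It is routinely run on graphs with cycles, most famously in turbo and low density parity check decoders [3], where it may oscillate or behave chaotically [4]. Iterated information projections have a much better record. Alternating projections onto two intersecting linear families converge [5], as do Dykstra's corrected version for convex sets [6] and the alternating minimization of Csiszár and Tusnády [7].

It has therefore been asked repeatedly whether belief propagation is itself an iterated projection algorithm [8]–[12]. As Walsh and Regalia [13] explain, the obstacle is the extraction of extrinsic information. Earlier descriptions either leave this step outside the geometry or absorb it into sets that move with the iterate. Walsh and Regalia obtained fixed sets by introducing a new, hybrid projection algorithm. Each of its iterations uses one information projection, two reverse projections onto the nonconvex set of product distributions, and two correction terms. They attributed its occasional failure to converge to the asymmetry of the Kullback–Leibler divergence. Their hybrid remains the form used in recent work [14]. Message passing for convexified free energies does admit a Bregman–Dykstra derivation [15], but the required convexity is lost for belief propagation itself.

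There is reason to expect that some hybrid is unavoidable, because the classical two-set algorithms behave well even when the sets are disjoint. This is true of orthogonal projections [16], [17], of alternating minimization [7], and of information projections onto incompatible row and column marginals [18], [19]. A review of the inconsistent case is given in [20]. None of these algorithms can sustain the oscillations of belief propagation from one round to the next.

Our main result, in §III, is that no hybrid is needed. For each discrete factor graph on which messages stay positive, we construct two fixed linear families such that one round of ordinary information projections between them is exactly one iteration of belief propagation. The beliefs are conditional distributions of the iterates. Two mechanisms make this possible. First, the asymmetry of the divergence lets a block of coordinates carry information from one family to the other with no reaction in the opposite direction, and with coefficients of either sign. This replaces the correction terms. Second, entropy maximization makes the replicas of a bit independent without any constraint to that effect. This replaces the set of product distributions and amplifies log likelihood ratios exactly.

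In §IV we determine the role of symmetry. For smooth separable Bregman divergences, symmetry is necessary and sufficient for alternating projections between every two affine sets to converge. Section V treats other schedules and update rules, and §VI concludes.

Our families are defined on an auxiliary set, and not on the configurations of the variables. The representation also gives no new convergence guarantee for belief propagation. It shows instead that being an alternating information projection algorithm, with fixed and flat sets, places almost no restriction on the dynamics.

## II. Background

### A. Bregman Projections and Linear Families

For a differentiable strictly convex function $f$, the Bregman divergence and the (left) projection onto a closed convex set $\mathcal C$ are

$$D_f(r,q)=f(r)-f(q)-\langle\nabla f(q),r-q\rangle,\qquad \pi_{\mathcal C}(q)=\arg\min_{r\in\mathcal C}D_f(r,q).$$

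We call $f$ of *Legendre type* if its domain has nonempty interior and $|\nabla f|\to\infty$ at every finite boundary point. The projection of an interior point onto a closed convex set that meets the interior then exists, is unique, and is interior [21]. Minimizing over the second argument gives the *reverse* projection.

Let $\mathcal D(\Omega)$ be the simplex of distributions on a finite set $\Omega$. The negative entropy $\varphi(q)=\sum_\omega q(\omega)\log q(\omega)$ induces the Kullback–Leibler divergence $I(r\|q)$, whose left projections are the *information projections*.

A *linear family* $\mathcal L$ is the intersection of $\mathcal D(\Omega)$ with an affine subspace. We write $\mathcal L^\circ$ for its strictly positive members, and always assume that there are some. For strictly positive $q$, the projection $\pi_{\mathcal L}(q)$ is the unique $r\in\mathcal L^\circ$ such that $\log q-\log r$ has the same inner product with every member of $\mathcal L$.

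### B. Projection Algorithms for Two Sets

Write $\pi_1,\pi_2$ for the information projections onto linear families $\mathcal L_1,\mathcal L_2$.

*1) Alternating projections:* The iteration is

$$p_{n+1}=\pi_1\pi_2\,p_n. \tag{1}$$

If $\mathcal L_1\cap\mathcal L_2\ne\emptyset$ and $p_0$ is strictly positive, it converges to the projection of $p_0$ onto the intersection [5, Thm. 3.2].

*2) Dykstra's algorithm:* Before each projection onto $\mathcal L_i$, this algorithm adds back the change in log coordinates that was removed by the previous projection onto $\mathcal L_i$ [6], [22]. That vector has constant inner product with the members of $\mathcal L_i$, so it changes the objective by a constant. For linear families, Dykstra's algorithm is therefore identical to (1).

*3) Minimum divergence:* Suppose that $\pi_1$ in (1) is replaced by the reverse projection. The two steps then minimize the same function $I(q\|p)$ over $q\in\mathcal L_2$ and $p\in\mathcal L_1$. From a strictly positive start, the divergence decreases to its minimum and the iterates in $\mathcal L_2$ converge, whether or not the families intersect [7, Thm. 3].

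## III. Belief Propagation as an Instance of Alternating Information Projections

Consider variables $x_i$ in finite alphabets $\mathcal X_i$, each containing a symbol $0$, and a factorization $\prod_k g_k(\mathbf x_{\mathcal M(k)})$ with $g_k\ge0$. Let $\mathcal N(i)=\{k:i\in\mathcal M(k)\}$, and let $\mathcal S_k$ be the support of $g_k$. We assume that the graph has no isolated nodes, and that

$$\text{for every } i\in\mathcal M(k)\text{ and } a\in\mathcal X_i,\ \text{ some }\mathbf x\in\mathcal S_k\text{ has }x_i=a. \tag{2}$$

This is the condition under which positive messages remain positive. It holds for positive factors, for parity checks on two or more bits, and for indicator functions of binary codes without a constant coordinate.

We use the log coordinates

$$\gamma_k(\mathbf x)=\log g_k(\mathbf x)\quad(\mathbf x\in\mathcal S_k),\qquad \mu_{k\to i}(a)=\log\frac{m_{g_k\to x_i}(a)}{m_{g_k\to x_i}(0)}\quad(a\ne0),$$

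with $\mu_{k\to i}(0)=0$. The *state* is the vector $\lambda=(\gamma,\mu)\in\mathbb R^d$. For $\mathbf x\in\mathcal S_k$ put

$$\theta_{k,i}(\mathbf x)=\gamma_k(\mathbf x)+\sum_{j\in\mathcal M(k)\setminus i}\ \sum_{l\in\mathcal N(j)\setminus k}\mu_{l\to j}(x_j).$$

One parallel iteration of belief propagation is the map $F_{\rm BP}$ that leaves $\gamma$ unchanged and sets

$$\mu'_{k\to i}(a)=\log\sum_{\mathbf x\in\mathcal S_k,\,x_i=a}e^{\theta_{k,i}(\mathbf x)}-\log\sum_{\mathbf x\in\mathcal S_k,\,x_i=0}e^{\theta_{k,i}(\mathbf x)}. \tag{3}$$

The variable and factor beliefs are

$$b_i(a)\propto\exp\sum_{k\in\mathcal N(i)}\mu_{k\to i}(a),\qquad b_k(\mathbf x)\propto\exp\Big(\gamma_k(\mathbf x)+\sum_{j\in\mathcal M(k)}\sum_{l\in\mathcal N(j)\setminus k}\mu_{l\to j}(x_j)\Big). \tag{4}$$

**Theorem 1:** Fix a factor graph with $E$ edges and with supports satisfying (2). Let $\Delta$ bound the node degrees and let $s$ bound the sizes of the supports. There are a set $\Omega$ with $O(\Delta^6s^4E)$ elements, two disjoint linear families $\mathcal L_1,\mathcal L_2\subset\mathcal D(\Omega)$, and a map $\Lambda$ from $\mathcal L_1^\circ$ onto the space $\mathbb R^d$ of all states, such that for every $p\in\mathcal L_1^\circ$:

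1. each coordinate of $\Lambda(p)$ is a fixed multiple of the log ratio of two fixed entries of $p$;
2. $\Lambda(\pi_1\pi_2\,p)=F_{\rm BP}(\Lambda(p))$;
3. the beliefs (4) in the state $\Lambda(p)$ are the conditional distributions of $\pi_2p$ on fixed subsets of $\Omega$.

The messages converge to strictly positive limits if and only if the iterates (1) converge to a strictly positive distribution. Moreover, $\Lambda$ is a bijection from the fixed points of $\pi_1\pi_2$ in $\mathcal L_1^\circ$ to the fixed points of $F_{\rm BP}$.

Before giving the proof, we compare this with [13, Thm. 1]. In both results the sets are independent of the observations, which enter through the initial point. Here, however, both sets are linear, both projections have the same direction, and nothing is stored between projections. For bounded degrees and alphabets the dimension is linear in the size of the graph, whereas [13] uses $2^{MK}$ outcomes for $M$ bits and $K$ factors. The correspondence also runs both ways: every run of belief propagation is a run of (1), and every run of (1) in $\mathcal L_1^\circ$ is a run of belief propagation for some factor values and initial messages.

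### A. One-Way Coupling of Two Linear Families

Let $\mathcal T_1,\mathcal T_2$ be finite products of probability simplices. A *port* of $\mathcal T_i$ is an affine map $\alpha:\mathcal T_i\to\mathcal D(A_\alpha)$, with $A_\alpha$ finite, that sends relative interior points to strictly positive distributions. Give each $\mathcal T_i$ a finite list of ports. We require that every coordinate of $\mathcal T_i$ occur, up to a positive constant factor, as an entry of one of its ports. For a matrix $\Gamma$, put

$$\|\Gamma\|=\sum_a\max_b|\Gamma(b,a)|.$$

**Lemma 1:** For each port $\beta$, let a weight $w_\beta>0$ and a vector $\xi_\beta\in\mathbb R^{A_\beta}$ be given. For each port $\alpha$ of the other polytope, let $\Gamma_{\beta\alpha}$ be an $A_\beta\times A_\alpha$ matrix with zero row sums. Suppose that

$$\sum_\alpha\|\Gamma_{\beta\alpha}\|<w_\beta\qquad\text{for every port }\beta. \tag{5}$$

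Then there are a finite set $\Omega$, disjoint linear families $\mathcal L_1,\mathcal L_2\subset\mathcal D(\Omega)$, and affine bijections $P_i:\mathcal T_i\to\mathcal L_i$ with the following property. If $\{i,i'\}=\{1,2\}$ and $t$ is in the relative interior of $\mathcal T_i$, then $\pi_{i'}P_i(t)=P_{i'}(t')$, where $t'$ minimizes

$$\sum_{\beta\text{ port of }\mathcal T_{i'}}\Big[w_\beta\,\varphi(\beta(t'))-\Big\langle\beta(t'),\ \xi_\beta+\sum_\alpha\Gamma_{\beta\alpha}\log\alpha(t)\Big\rangle\Big]. \tag{6}$$

The value at $t$ of each port of $\mathcal T_i$ is the conditional distribution of $P_i(t)$ on a fixed subset of $\Omega$. The number of elements of $\Omega$ is

$$1+\sum_\beta|A_\beta|+\sum_{\Gamma_{\beta\alpha}\ne0}|A_\alpha||A_\beta|.$$

The matrices for the two directions can be prescribed independently. This is the point of the lemma.

*Proof:* The set $\Omega$ is a disjoint union of blocks. We define unnormalized masses on each block for each of the two sides. They are affine in the state of that side, and their total is constant. Normalization therefore multiplies the objective of a projection by a positive constant and adds a constant, and we may ignore it. Fix a small $\varepsilon>0$.

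*Link blocks.* For each nonzero $\Gamma=\Gamma_{\beta\alpha}$, take a block $A_\alpha\times A_\beta$ and put

$$\nu(a)=\max_b|\Gamma(b,a)|+\frac{\varepsilon}{|A_\alpha|},\qquad V(b,a)=\nu(a)+\Gamma(b,a)>0 .$$

Every row of $V$ has the sum $c=\|\Gamma\|+\varepsilon$. The element $(a,b)$ receives the mass

$$\frac{\varepsilon\,\alpha(a)}{|A_\beta|}\ \text{ on the side of }\alpha,\qquad\quad \beta(b)V(b,a)\ \text{ on the side of }\beta .$$

When we project onto the side of $\beta$, the block contributes

$$\sum_{a,b}\beta(b)V(b,a)\log\frac{\beta(b)V(b,a)|A_\beta|}{\varepsilon\,\alpha(a)}=c\,\varphi(\beta)-\langle\beta,\Gamma\log\alpha\rangle+\langle\beta,\zeta\rangle-\langle\nu,\log\alpha\rangle. \tag{7}$$

Here $\zeta$ is a fixed vector, and the last term does not involve $\beta$.

When we project onto the side of $\alpha$, the block contributes

$$\sum_{a,b}\frac{\varepsilon\,\alpha(a)}{|A_\beta|}\log\frac{\varepsilon\,\alpha(a)}{|A_\beta|\,\beta(b)V(b,a)}=\varepsilon\,\varphi(\alpha)+\langle\alpha,\zeta'\rangle-\frac{\varepsilon}{|A_\beta|}\sum_b\log\beta(b). \tag{8}$$

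Here $\zeta'$ is a fixed vector, and the last term does not involve $\alpha$. Thus this block makes $\beta$ respond to $\alpha$, but does not make $\alpha$ respond to $\beta$.

*Reference blocks.* Collect the coefficients of $\varphi(\beta)$ from (7) and (8) over all links that involve a given port $\beta$. By (5), for small $\varepsilon$ their total falls short of $w_\beta$ by some $\bar w_\beta>0$.

Add a block $A_\beta$ with masses $\bar w_\beta\,\beta(b)$ on the side of $\beta$, and fixed positive masses $\rho_\beta(b)$ on the other side. It contributes only a constant to projections onto the other side. To projections onto the side of $\beta$ it contributes

$$\bar w_\beta\,\varphi(\beta)+\bar w_\beta\big\langle\beta,\log(\bar w_\beta/\rho_\beta)\big\rangle .$$

The second term can be made an arbitrary linear function of $\beta$. Choose $\rho_\beta$ so that this term, together with the fixed linear terms from (7) and (8), equals $-\langle\beta,\xi_\beta\rangle$. Summing over the blocks gives (6), up to terms independent of $t'$.

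Finally, add one element with constant positive masses, chosen so that its normalized probabilities on the two sides differ. Let $P_i(t)$ be the normalized mass vector of side $i$, and put $\mathcal L_i=P_i(\mathcal T_i)$. The last element makes these two sets disjoint.

The reference blocks display every port as a conditional distribution, and so display every coordinate of $t$. Hence $P_i$ is injective, and a point of the affine hull of $\mathcal L_i$ is nonnegative only if it belongs to $\mathcal L_i$. Thus $\mathcal L_i$ is a linear family. Its strictly positive members correspond to the relative interior of $\mathcal T_i$. ■

### B. Exact Realization of Softmax Maps

Call $F:\mathbb R^d\to\mathbb R^{d'}$ a *softmax map* if

$$F(\lambda)=\mathbf c_0+\sum_j\sum_{y\in Y_j}\mathbf c_{jy}\log q_j(y;\lambda),\qquad q_j(y;\lambda)=\frac{e^{\langle\mathbf a_{jy},\lambda\rangle+e_{jy}}}{\sum_{y'\in Y_j}e^{\langle\mathbf a_{jy'},\lambda\rangle+e_{jy'}}}, \tag{9}$$

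where $j$ ranges over a finite set and each $Y_j$ is finite.

Each coordinate $\lambda_i$ has this form, being the log odds of the distribution proportional to $(1,e^{\lambda_i})$. So does every log-sum-exp of affine functions, since for any fixed $y\in Y_j$,

$$\log\sum_{y'}e^{\langle\mathbf a_{jy'},\lambda\rangle+e_{jy'}}=\langle\mathbf a_{jy},\lambda\rangle+e_{jy}-\log q_j(y;\lambda). \tag{10}$$

**Theorem 2:** Let $F:\mathbb R^d\to\mathbb R^d$ be a softmax map. There are disjoint linear families $\mathcal L_1,\mathcal L_2$ on a finite set $\Omega$, elements $\omega_i^\pm\in\Omega$, and a positive integer $G$ such that

$$\Lambda_i(p)=\frac1G\log\frac{p(\omega_i^+)}{p(\omega_i^-)}$$

maps $\mathcal L_1^\circ$ onto $\mathbb R^d$, and

$$\Lambda(\pi_1\pi_2\,p)=F(\Lambda(p))\qquad\text{for all }p\in\mathcal L_1^\circ .$$

Both $\pi_2p$ and $\pi_1\pi_2p$ are continuous functions of $\Lambda(p)$ alone. The distributions $q_j(\cdot\,;\Lambda(p))$ are conditional distributions of $\pi_2p$ on fixed subsets of $\Omega$.

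The difficulty is the budget (5), which allows each port only a small total input. We overcome it by storing each coordinate in the distribution of the number of ones among many replicas of a bit.

*Proof:* Choose positive integers

$$W>2\max_i\sum_{j,y}|c_{jy,i}|,\qquad G>2\max_j\sum_i\max_y|a_{jy,i}|,\qquad R=G(W+1). \tag{11}$$

Let $\mathcal T_1=\mathcal D(\{0,\dots,R\})^d$, with points $(r_i)$, and let $\mathcal T_2=\prod_j\mathcal D(Y_j)$, with points $(q_j)$. Put $\bar r_i=R^{-1}\sum_n n\,r_i(n)$. We apply Lemma 1 with the following ports, setting unlisted entries of $\xi$ to zero.

| Side | Port | Weight | Vector $\xi$ |
|---|---|---|---|
| 1 | $r_i$ on $\{0,\dots,R\}$ | $1/R$ | $\xi(n)=R^{-1}\log\binom Rn$ |
| 1 | $u_i=(1-\bar r_i,\ \bar r_i)$ on $\{0,1\}$ | $W$ | $\xi(1)=c_{0,i}$ |
| 2 | $v_j$ on $Y_j\cup\{*\}$, with $v_j(y)=q_j(y)/2$, $v_j(*)=1/2$ | $2$ | $\xi(y)=2e_{jy}$ |

The only nonzero matrix entries are

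$$\Gamma_{v_jr_i}(y,R)=-\Gamma_{v_jr_i}(y,0)=\frac{2a_{jy,i}}G,\qquad \Gamma_{u_iv_j}(1,y)=c_{jy,i},\qquad \Gamma_{u_iv_j}(1,*)=-\sum_yc_{jy,i}.$$

All rows sum to zero. By (11),

$$\sum_i\|\Gamma_{v_jr_i}\|=\frac4G\sum_i\max_y|a_{jy,i}|<2,\qquad \sum_j\|\Gamma_{u_iv_j}\|\le2\sum_{j,y}|c_{jy,i}|<W.$$

The ports $r_i$ receive no input. Hence (5) holds.

Let $\omega_i^+$ and $\omega_i^-$ be the elements $R$ and $0$ of the reference block of $r_i$. Then $\Lambda_i(p)=G^{-1}\log(r_i(R)/r_i(0))$, so $\Lambda$ is onto. Fix $p\in\mathcal L_1^\circ$ and put $\lambda=\Lambda(p)$.

*Projection onto $\mathcal L_2$.* Since $2\varphi(v_j)=\varphi(q_j)-2\log2$, the objective (6) is, up to a constant,

$$\sum_j\Big[\varphi(q_j)-\sum_yq_j(y)\big(\langle\mathbf a_{jy},\lambda\rangle+e_{jy}\big)\Big].$$

Its unique minimizer is $q_j=q_j(\cdot\,;\lambda)$. This is the conditional distribution of $\pi_2p$ on the subset $Y_j$ of the reference block of $v_j$.

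*Projection back onto $\mathcal L_1$.* We have $\log v_j(y)-\log v_j(*)=\log q_j(y;\lambda)$. So (6) is the sum over $i$ of

$$W\varphi(u_i)+\frac1R\Big[\varphi(r_i)-\sum_nr_i(n)\log\tbinom Rn\Big]-\bar r_i\,F_i(\lambda). \tag{12}$$

The bracket equals $R\,\varphi(u_i)+I\big(r_i\,\|\,\mathrm{Bin}(R,\bar r_i)\big)$. This is the standard identity behind the maximum entropy property of independent trials. Therefore (12) equals

$$(W+1)\varphi(u_i)-\bar r_i\,F_i(\lambda)+\frac1R\,I\big(r_i\,\|\,\mathrm{Bin}(R,\bar r_i)\big).$$

Its unique minimizer is the binomial distribution with

$$\log\frac{\bar r_i}{1-\bar r_i}=\frac{F_i(\lambda)}{W+1}.$$

For this distribution,

$$\log\frac{r_i(R)}{r_i(0)}=\frac{R\,F_i(\lambda)}{W+1}=G\,F_i(\lambda).$$

Thus $\Lambda(\pi_1\pi_2p)=F(\lambda)$. Both minimizers are continuous functions of $\lambda$. ■

### C. Proof of Theorem 1

Take the following distributions as the $q_j$ in (9):

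- for each coordinate $\lambda_i$, the distribution proportional to $(1,e^{\lambda_i})$;
- for each edge $(k,i)$ and each $a\in\mathcal X_i$, the distribution proportional to $e^{\theta_{k,i}(\mathbf x)}$ on $\{\mathbf x\in\mathcal S_k:x_i=a\}$, a nonempty set by (2);
- the beliefs (4), with coefficients $\mathbf c_{jy}=0$.

All exponents are linear in $\lambda=(\gamma,\mu)$, with coefficients in $\{0,1\}$. By (3) and (10), $F_{\rm BP}$ is a softmax map whose description depends only on the graph and the supports. Theorem 2 gives statements 1–3.

Write $\pi_1\pi_2p=H(\Lambda(p))$, where $H:\mathbb R^d\to\mathcal L_1^\circ$ is continuous and $\Lambda\circ H=F_{\rm BP}$. Since $\Lambda$ is also continuous, the states converge in $\mathbb R^d$ exactly when the iterates converge in $\mathcal L_1^\circ$. The maps $\Lambda$ and $H$ are mutually inverse on the two sets of fixed points.

It remains to count. By (2), every alphabet has at most $s$ symbols. There are $O(sE)$ coordinates and $O(sE)$ distributions $q_j$. Each $q_j$ has $O(s)$ outcomes and involves $O(\Delta^2s)$ coordinates. Each coordinate of $F_{\rm BP}$ uses $O(\Delta^2)$ logarithms, with total absolute coefficient $O(\Delta^2)$. We may therefore take $W=O(\Delta^2)$, $G=O(\Delta^2s)$ and $R=O(\Delta^4s)$.

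The links from the $r_i$ to the $v_j$ dominate the count in Lemma 1. There are $O(\Delta^2s^2E)$ of them, each with $O(\Delta^4s^2)$ elements. This gives the stated bound. ■

*Remark:* The families can even be made to intersect, so that the convergence theorem of [5] applies. Adjoin an element $\infty$ to $\Omega$ and put

$$\mathcal L_i^+=\{\kappa p+(1-\kappa)\delta_\infty:\ p\in\mathcal L_i,\ 0\le\kappa\le1\}.$$

These are linear families with intersection $\{\delta_\infty\}$. By the chain rule for the divergence, projection onto $\mathcal L_i^+$ replaces $p$ by $\pi_ip$ and lowers the log odds of $\kappa$ by $I(\pi_ip\|p)$. The latter is bounded away from zero, because $\mathcal L_1$ and $\mathcal L_2$ are compact and disjoint. The iterates therefore converge geometrically to $\delta_\infty$, while their conditional distributions on $\Omega$ carry out belief propagation. So belief propagation is also an instance of a provably convergent projection algorithm, whose convergence says nothing about the messages.

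## IV. Convergence Properties and the Symmetry of the Divergence

Theorem 1 locates the difference between belief propagation and a convergent algorithm in the order of two arguments.

**Example 1** (Oscillation on the complete graph): Take four bits, and for each pair a factor equal to $2$ if the bits agree and $7$ if they differ. If every factor-to-variable message has odds $z$, one iteration replaces $z$ by

$$\frac{7+2z^2}{2+7z^2}.$$

This exchanges $z=2$ and $z=1/2$. The corresponding iterates of (1) have period two after the first round. Now keep the same two families and the same starting point. If the arguments of the divergence are reversed in $\pi_1$, the iterates in $\mathcal L_2$ converge by [7]. If both projections are replaced by orthogonal ones, the iterates in each family converge by [16].

We next show that, among smooth separable divergences, every asymmetry has this effect. Throughout this section, $h$ is a $C^\infty$ function of Legendre type on an open interval $J$, with $h''>0$. On $J^n$ we use the divergence induced by $f(x)=\sum_ih(x_i)$. The symbols $\pi_1,\pi_2$ now denote its left projections onto affine sets $\mathcal L_1,\mathcal L_2\subset\mathbb R^n$ that meet $J^n$.

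**Theorem 3:** The following are equivalent.

1. The divergence $D_h$ is symmetric.
2. For every $n$, every two affine sets meeting $J^n$, and every starting point in $J^n$, the iterates of $\pi_1\pi_2$ converge.

If $D_h$ is not symmetric, the two sets can be chosen so that convergence fails for all starting points in a nonempty relatively open subset of $\mathcal L_1$. These orbits stay in a compact subset of $J^n$.

The theorem rests on an approximate counterpart of Theorem 2, proved in the Appendix.

**Prop. 1:** Suppose that $h$ is not quadratic. Let $K\subset\mathbb R^d$ be compact and let $v:K\to\mathbb R^d$ be continuous. If $h$ is a polynomial, assume also that $v$ is a polynomial of degree at most two. For every $\sigma>0$ there are an integer $n$, injective affine maps $P_1,P_2:\mathbb R^d\to\mathbb R^n$, and a number $\eta\in(0,\sigma)$ with the following properties. For each $t\in K$, the points $P_1(t)$ and $P_2(t)$ lie in $J^n$ and differ by at most $\sigma$ in each coordinate. With $\mathcal L_i=P_i(\mathbb R^d)$,

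$$\pi_1\pi_2P_1(t)=P_1(t'),\qquad |t'-t-\eta\,v(t)|\le\sigma\eta. \tag{13}$$

In particular, take $v(\lambda)=F_{\rm BP}(\lambda)-\lambda$. For every nonpolynomial $h$, a round of alternating projections then approximates a strongly damped iteration of belief propagation on any given compact set of states.

*Proof of Theorem 3:* The mixed second derivative of $D_h(x,y)$ is $-h''(y)$. So $D_h$ is symmetric exactly when $h$ is quadratic, which is the scalar case of [13, Lemma 1]. In that case $J=\mathbb R$ and the projections are orthogonal. Alternating orthogonal projections between two affine subspaces of $\mathbb R^n$ converge [17, Thm. 4.11].

Suppose that $h$ is not quadratic. On $\mathbb R^3$, put $\rho=t_1^2+t_2^2$ and consider the quadratic field

$$v(t)=\big(t_1(1-t_3)-t_2,\ \ t_2(1-t_3)+t_1,\ \ \rho-t_3\big).$$

Along its flow, $\dot\rho=2\rho(1-t_3)$ and $\dot t_3=\rho-t_3$. The linearization of this planar system at $(\rho,t_3)=(1,1)$ has trace $-1$ and determinant $2$, so it is asymptotically stable.

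Hence there are a positive definite quadratic form $U$ in $(\rho-1,t_3-1)$ and a number $c>0$ with two properties. First, $\rho\ge1/2$ on the solid torus $K=\{U\le c\}$. Second, $\langle\nabla U,v\rangle<0$ on the compact shell $\{c/2\le U\le c\}$.

Apply Prop. 1 with a small $\sigma$. On the shell, (13) gives

$$U(t')=U(t)+\eta\langle\nabla U(t),v(t)\rangle+O(\sigma\eta)\le U(t).$$

On the rest of $K$ we have $U(t')\le c/2+O(\sigma)\le c$. So $K$ is invariant.

On $K$ we also have $|v|\ge\sqrt\rho\ge1/\sqrt2$. Thus $|t'-t|\ge\eta/2$ in every round. Since $P_1$ is affine and injective, no orbit starting in $P_1(K)$ converges. ■

Theorem 3 makes the diagnosis of [13] exact for the unmodified projection algorithm: asymmetry is both necessary and sufficient for convergence to fail on some pair of affine sets. By Prop. 1, the failure can occur even when the two sets are arbitrarily close in every coordinate over the region visited.

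## V. Extension to Other Schedules and Update Rules

Belief propagation damped in the log domain, and fractional belief propagation [23], have updates that are linear combinations of messages and of log-sum-exp functions of linear forms. Theorem 2 applies to them directly, with one round per iteration. Updates with several layers need several rounds.

**Corollary 1:** Let $T=F_N\circ\dots\circ F_1:\mathbb R^d\to\mathbb R^d$ be a composition of softmax maps. There are two disjoint linear families, and a surjection $\Lambda:\mathcal L_1^\circ\to\mathbb R^d$ whose coordinates are fixed multiples of log ratios of entries, such that

$$\Lambda\big((\pi_1\pi_2)^Np\big)=T(\Lambda(p))\qquad\text{for all }p\in\mathcal L_1^\circ.$$

*Proof:* Apply Theorem 2 to the softmax map

$$(\lambda^0,\dots,\lambda^{N-1})\mapsto\big(F_N(\lambda^{N-1}),\,F_1(\lambda^0),\,\dots,\,F_{N-1}(\lambda^{N-2})\big).$$

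The first component of its $N$th iterate is $T(\lambda^0)$. ■

This covers belief propagation under (2) with any fixed periodic schedule. In particular it covers turbo decoding by forward and backward trellis recursions, for positive channel likelihoods and trellises satisfying (2). In log coordinates it also covers every map of the positive orthant computed from positive constants by additions, multiplications and divisions.

**Example 2** (Chaos): For $0<a<4$, write the logistic map $y\mapsto ay(1-y)$ on $(0,1)$ in terms of the odds $z=y/(1-y)$:

$$z\mapsto\frac{az}{z^2+(2-a)z+1}.$$

The denominator is positive on $[0,\infty)$. By Pólya's theorem [24, Thm. 56], multiplying it by a large power of $1+z$ makes its coefficients positive. After the numerator is multiplied by the same power, the map of $\log z$ is a difference of two log-sum-exp functions. So Theorem 2 realizes the logistic map exactly, at every such parameter, including the chaotic ones.

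## VI. Conclusions and Extensions

Discrete belief propagation with positive messages is an iterated information projection algorithm in the strict sense: two fixed linear families, two left projections per iteration, and no corrections. On the same families, reversing one projection gives a convergent algorithm. For smooth separable divergences, symmetry is exactly the property that guarantees convergence between all pairs of affine sets.

The construction realizes every softmax map, so an explanation of when belief propagation converges or is accurate must use more than the convexity, flatness and invariance of the sets. Two questions remain. One is whether a smaller representation exists in which the Bethe free energy has a direct geometric meaning. The other is whether expectation propagation has an exact representation for general exponential families. Its moment matching step has no closed form in general, and Theorem 2 does not cover it.

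## Appendix: Proof of Prop. 1

Let $B$ be a closed ball containing $K$ in its interior. If $h$ is not a polynomial, Weierstrass approximation lets us assume that $v$ is a polynomial field.

A *cell* is a pair $(k,\ell)$ of affine functions $\mathbb R^d\to\mathbb R$ that map $B$ into $J$ and satisfy $|k-\ell|\le\sigma$ on $B$. A finite list of cells defines the maps $P_1=(k_i)_i$ and $P_2=(\ell_i)_i$. To each cell attach the field

$$w_{k,\ell}(t)=\big[h'(k(t))-h'(\ell(t))\big](\nabla\ell-\nabla k).$$

The corresponding one-form has exterior derivative $[h''(k)-h''(\ell)]\,dk\wedge d\ell$. For a symmetric divergence these fields are therefore all gradients, and asymmetry is what supplies their curl.

### A. The Cone of Attainable Fields

Let $\mathcal C$ be the closed convex cone generated by the $w_{k,\ell}$ in the uniform norm on $B$. We show that $v\in\mathcal C$.

Take an affine $k$ with $k(B)\subset J$, a vector $e\in\mathbb R^d$, and a small $u>0$. For small $\varepsilon>0$, the function $\ell(t)=k(t)+u-\varepsilon\langle e,t\rangle$ forms a cell with $k$, and

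$$\varepsilon^{-1}w_{k,\ell}\ \longrightarrow\ \big[h'(k+u)-h'(k)\big]e\qquad(\varepsilon\downarrow0)$$

uniformly on $B$. Dividing by $u$ and letting $u\downarrow0$ gives $h''(k(\cdot))\,e\in\mathcal C$. Since $e$ may be replaced by $-e$, the cone contains the closed linear span of these fields.

We now use the differentiation argument from the theory of ridge function approximation [25]. Take $k(t)=x+\tau\langle a,t\rangle$ with $x\in J$, and differentiate $j$ times in $\tau$ at $0$. The derivative is a uniform limit of finite differences, so the span contains

$$h^{(j+2)}(x)\,\langle a,t\rangle^j\,e .$$

Powers of linear forms span the homogeneous polynomials. Hence $\mathcal C$ contains all homogeneous polynomial fields of degree $j$ whenever $h^{(j+2)}\not\equiv0$.

If $h$ is not a polynomial, this holds for every $j$. If $h$ is a nonquadratic polynomial, the Legendre condition forces $J=\mathbb R$, and convexity then forces its degree to be at least four. So it holds for $j\le2$. In either case $v\in\mathcal C$.

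Approximating the coefficients by rationals, we obtain a finite list $\mathcal P$ of cells, with repetitions, and a number $c>0$ such that $w=\sum_{\mathcal P}w_{k,\ell}$ satisfies $|cw-v|\le\sigma/3$ on $B$.

### B. One Round of Projections

Fix $x_0\in J$. Choose $\delta>0$ so small that $x_0+\delta t_j\in J$ on $B$ and that the matrix

$$Q(t)=\operatorname{diag}\big(h''(x_0+\delta t_j)/h''(x_0)\big)_{j=1}^d$$

satisfies $|Q^{-1}cw-v|\le\sigma/2$ on $B$. For each $j$, append to $\mathcal P$ a large number $N$ of copies of the cell $k=\ell=x_0+\delta t_j$. The resulting maps $P_1$ and $P_2$ are injective.

By strict convexity, a point $P_2(y)\in J^n$ is the projection of $P_1(t)$ onto $\mathcal L_2$ if, for every $j$,

$$\delta\big[h'(x_0+\delta y_j)-h'(x_0+\delta t_j)\big]+\frac1N\sum_{\mathcal P}\partial_j\ell\,\big[h'(\ell(y))-h'(k(t))\big]=0 .$$

At $1/N=0$ the solution is $y=t$, and the Jacobian $\delta^2h''(x_0)Q(t)$ is invertible. Put $\eta=\big(cN\delta^2h''(x_0)\big)^{-1}$. The implicit function theorem gives, uniformly on compact subsets of the interior of $B$,

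$$y=t+\eta c\,Q(t)^{-1}\sum_{\mathcal P}\big[h'(k(t))-h'(\ell(t))\big]\nabla\ell+O(N^{-2}).$$

The same argument for the projection back onto $\mathcal L_1$ gives

$$t'=y+\eta c\,Q(y)^{-1}\sum_{\mathcal P}\big[h'(\ell(y))-h'(k(y))\big]\nabla k+O(N^{-2}).$$

Since $y-t=O(N^{-1})$, these combine to

$$t'=t+\eta\,Q(t)^{-1}c\,w(t)+O(N^{-2})$$

uniformly on $K$. For large $N$ we have $\eta<\sigma$, and (13) follows. ■
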